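# On the Size of Prime Subnetworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint network is *prime* if none of its constraints is entailed by the others. Deleting redundant constraints one at a time always ends in a prime subnetwork, but the result may depend on the order of deletion. We ask when every order gives, up to a constant factor, a smallest equivalent network.

We answer this question for every finite constraint language on a finite domain that contains the singleton relations, taken together with the relations it defines by conjunction and projection. If the language has an edge polymorphism, then any two equivalent consistent prime networks of bounded arity have the same size up to a constant factor. If it has none, then there are consistent networks of bounded arity on $O(n)$ variables with one prime subnetwork of size at least $n^2$ and another of size at most $2n+1$. We also prove a constant-factor bound for consistent networks over the distributive subalgebras of the usual qualitative calculi, including the Interval Algebra and the Rectangle Algebra. For the Interval Algebra, finding a smallest prime subnetwork is NP-hard even for scenarios of pairwise different intervals.

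## 1. Introduction

Constraint networks are a standard way to represent spatial, temporal and combinatorial information. They often contain many constraints that follow from the others. Egenhofer and Sharma [10] raised the problem of removing such constraints from topological descriptions. Li, Long, Liu, Duckham and Both [21] studied it systematically, and called an equivalent subnetwork without redundant constraints a *prime subnetwork*.

The main theorem of [21] concerns distributive subalgebras of RCC5 and RCC8. If a network over such a subalgebra forces no two variables to be equal, then it has exactly one prime subnetwork, which is therefore a smallest equivalent subnetwork. The same paper reports that uniqueness fails for the Interval Algebra (IA) and the Rectangle Algebra (RA), and asks how the theory extends to other calculi.

Uniqueness also fails for systems of linear equations, but there the failure does no harm, because all bases have the same size. This suggests a different question. *For which constraint languages is every prime network about as small as any equivalent network?*

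We show that on finite domains the boundary is the existence of an edge polymorphism, a condition also known as having *few subpowers*. Let $\mathcal L$ be a finite language on a finite domain, and let $\langle\mathcal L\rangle$ be its closure under conjunction and projection.

- If $\mathcal L$ has an edge polymorphism, then for every $r$ there is a constant $M$ with the following property. Whenever $\Gamma$ and $\Delta$ are equivalent consistent networks over $\langle\mathcal L\rangle$, $\Gamma$ is prime, and $\Delta$ has arity at most $r$, we have $|\Gamma|\le M|\Delta|$ (Theorem 23).
- If $\mathcal L$ contains the singleton relations and has no edge polymorphism, then over some finite part of $\langle\mathcal L\rangle$ two prime subnetworks of one consistent network can differ in size by a factor linear in the number of variables (Theorem 25).

Qualitative calculi have infinite domains and need a separate argument. We prove the constant-factor bound for consistent networks over their distributive subalgebras, under two standard assumptions that IA and RA satisfy (Theorem 7).

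### 1.1 Motivation

The applications proposed in [21] include storing networks, comparing them, and adjusting geometric data to satisfy them [25]. These applications need a *small* network, whereas removing redundancy only gives a network from which nothing more can be removed. Our results say when the second property implies the first. In those cases any deletion order is a constant-factor approximation algorithm, even against equivalent networks that use constraints absent from the input.

Section 2 recalls the constraint languages, and Section 3 compares prime subnetworks with smallest ones. Section 4 treats distributive subalgebras. Sections 5 and 6 prove the two halves of the classification. Section 7 discusses related works and Section 8 concludes.

## 2. Constraint Languages

### 2.1 Qualitative Calculi and Distributive Subalgebras

A *qualitative calculus* is a finite Boolean algebra of binary relations that is closed under converse and has the identity $\mathrm{id}$ as an atom. Its atoms are the *basic* relations, and $\mathcal B$ denotes the set of them. We write $\star$ for the universal relation and $\diamond$ for weak composition. As in [23], we make two assumptions:

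- the calculus is a relation algebra under $\diamond$;
- every path-consistent complete basic network (*scenario*) is consistent.

Both hold for the Point Algebra, the Cardinal Relation Algebra, IA, RA, RCC5 and RCC8. By the first, $\diamond$ is associative and satisfies the cycle law
$$(R\diamond S)\cap T\ne\varnothing\iff (R^{-1}\diamond T)\cap S\ne\varnothing\iff (T\diamond S^{-1})\cap R\neq\varnothing .$$
For nonempty $R$ we have $\mathrm{id}\subseteq R\diamond R^{-1}$, so $R\diamond\star=\star$. By the cycle law, weak compositions of nonempty relations are then nonempty.

A *distributive subalgebra* $\mathcal S$ contains $\mathcal B$ and $\star$, is closed under converse, intersection and $\diamond$, and has the property that $\diamond$ distributes over nonempty intersections. Universal constraints are omitted from networks, and a constraint is identified with its converse. For a consistent network $\Gamma$, write $\Gamma[x,y]$ for the relation from $x$ to $y$ after enforcing path-consistency.

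**Proposition 1** (from [21, 23]). *Let $\mathcal S$ be a distributive subalgebra and $\Gamma$ a consistent network over $\mathcal S$.*

1. *Pairwise intersecting relations in $\mathcal S$ have a nonempty intersection.*
2. *$\Gamma[x,y]$ is the strongest relation from $x$ to $y$ entailed by $\Gamma$.*
3. *$\Gamma[x,y]$ is the intersection of the weak compositions of all paths from $x$ to $y$ in $\Gamma$.*

Item 3 is stated in [21] for RCC5/8. Its proof uses only that, by associativity and distributivity, each path-consistency update is again an intersection of weak compositions of paths.

### 2.2 Finite Languages and Edge Polymorphisms

A *finite language* $\mathcal L$ is a finite set of relations on a finite set $A$. The set $\langle\mathcal L\rangle$ consists of the relations definable from $\mathcal L$ and equality by conjunction and existential quantification. It plays the role of the generated subalgebra. The singleton relations $\{a\}$, $a\in A$, play the role of the basic relations.

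A *polymorphism* is an operation on $A$ that preserves every relation of $\mathcal L$ when applied coordinatewise. A nonempty relation belongs to $\langle\mathcal L\rangle$ iff it is preserved by all polymorphisms [12].

For $k\ge2$, a *$k$-edge operation* [4] is an operation $e$ of arity $k+1$ such that
$$e(y,y,x,\dots,x)=e(y,x,y,x,\dots,x)=x,$$
and $e(x,\dots,x,y,x,\dots,x)=x$ whenever the single $y$ is in one of the positions $4,\dots,k+1$. Note that each position holds $y$ in at least one of these identities.

A language with a majority, near-unanimity or Maltsev polymorphism has an edge polymorphism. Examples are 2-CNF clauses, linear equations over a finite field, and cosets of subgroups of powers of a finite group.

## 3. Prime Subnetwork and Smallest Subnetwork

**Definition 2.** Two networks on the same variables are *equivalent* if they have the same solutions. A constraint $c\in\Gamma$ is *redundant* if $\Gamma\setminus\{c\}$ is equivalent to $\Gamma$. A network is *prime* if it has no redundant constraint. A *prime subnetwork* of $\Gamma$ is a prime subset equivalent to $\Gamma$. The *size* $|\Gamma|$ is the number of constraints.

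**Example 3.** Let $n$ be odd. A directed cycle of part-of constraints through $n$ variables forces them all to be equal. So do $(n-1)/2$ directed triangles sharing one variable. Both networks are prime, and their sizes are $n$ and $3(n-1)/2$.

**Example 4.** Take the Boolean constraints $v_0$ and $\neg v_n$. Adding the $n^2$ Horn clauses $u_i\wedge v_{j-1}\to v_j$, for $1\le i,j\le n$, gives a prime network. Adding instead the $n$ clauses $\neg u_i$ gives an equivalent prime network. Thus tractability does not bound the ratio.

We compare only consistent networks. All inconsistent networks are equivalent, and odd cycles of Boolean disequalities are prime at every length.

The next result explains why we aim at a constant factor. For IA, the exact optimum is hard to find even under the all-different assumption of [21].

**Proposition 5.** *Given a consistent IA scenario with no two equal intervals and an integer $N$, it is NP-complete to decide whether it has an equivalent subnetwork of size at most $N$.*

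*Proof.* Equivalence can be checked by Proposition 1, so the problem is in NP. We reduce from Exact Cover by 3-Sets [11]. Suppose there are $3m$ elements and $t$ triples, and every element lies in a triple.

Place blocks of consecutive points on a line. First comes a block $a_0<a_1<a_2<a_3$ for each triple, and then a block $b_u<b'_u$ for each element $u$. Between consecutive blocks put one extra point, and join it to each of its two neighbours by an interval. For each triple $(u_0,u_1,u_2)$, using its own block, add the intervals
$$[a_0,a_2],\quad[a_1,a_3],\quad [a_i,b_{u_i}],\quad[a_{i+1},b'_{u_i}]\qquad(i=0,1,2).$$
Let $\Gamma$ be the scenario of all these intervals. A *gap* is a pair of consecutive points in a block. A constraint *covers* a gap if both points occur among the endpoints of its two intervals. No single interval has a gap as its pair of endpoints.

A subnetwork is equivalent to $\Gamma$ iff

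1. for each point, the intervals with that endpoint are connected by retained constraints among them; and
2. every gap is covered by a retained constraint.

Indeed, these conditions determine the order of all endpoints. If the first fails, we can move the common endpoint of one component slightly. If the second fails, we can swap the two points of the gap.

Two intervals share at most one endpoint, and by construction two that share one cover no gap. So the first condition costs a fixed, easily computed number $N_0$ of constraints, independently of the second.

Each element gap needs its own constraint. Fix one for each $u$. It covers at most one further gap, namely $(a_i,a_{i+1})$ in a triple with $u_i=u$, and every such choice is available. The triples whose three gaps are all covered by these $3m$ constraints are therefore pairwise disjoint.

No constraint covers gaps in two triple blocks, so every other triple needs a further constraint of its own. The constraint between $[a_0,a_2]$ and $[a_1,a_3]$ suffices. Hence size $N_0+3m+(t-m)$ is attainable iff there is an exact cover. ∎

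## 4. Networks over a Distributive Subalgebra

In this section $\mathcal S$ is a distributive subalgebra as in Section 2.1. We first express entailment as reachability in a digraph, and then use the digraph to select a small equivalent subnetwork.

A *node* is a pair $(x,C)$ with $\varnothing\ne C\in\mathcal S$. Nodes $(x,C)$ and $(x,E)$ at the same variable *clash* if $C\cap E=\varnothing$. For a consistent network $\Theta$ over $\mathcal S$, the digraph $\mathcal D(\Theta)$ has an arc $(x,C)\to(y,C\diamond R)$ for each constraint $(xRy)$, read in either direction.

We say that $\Theta$ *separates* $(x,C)$ and $(y,E)$ if $(C\diamond\Theta[x,y])\cap E=\varnothing$. By the cycle law this is symmetric. By Proposition 1, equivalent networks separate the same pairs.

**Lemma 6.** *$\Theta$ separates $\mu$ and $\nu$ iff $\mu$ reaches in $\mathcal D(\Theta)$ a node that clashes with $\nu$.*

*Proof.* Let $\mu=(x,C)$ and $\nu=(y,E)$. If there is no path from $x$ to $y$, both sides fail. Otherwise, by distributivity, $C\diamond\Theta[x,y]$ is the intersection of the relations obtained by composing $C$ along these paths. This intersection is nonempty. By Proposition 1(1), it misses $E$ iff one of those relations does. ∎

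**Theorem 7.** *Let $\Gamma$ and $\Delta$ be equivalent consistent networks over $\mathcal S$. If $\Gamma$ is prime, then $|\Gamma|\le(4|\mathcal S|+|\mathcal B|)\,|\Delta|$.*

*Proof.* By Proposition 1, a variable that occurs in no constraint of $\Delta$ occurs in none of $\Gamma$. So we may assume that there are $n\le2|\Delta|$ variables.

In each strong component of $\mathcal D(\Gamma)$ choose a spanning in-tree and a spanning out-tree with a common root. Let $F\subseteq\Gamma$ consist of constraints supplying these arcs, so that $|F|\le2|\mathcal S|n$. Then, as long as adding a single constraint of $\Gamma$ to $F$ changes $F[x,y]$ for some pair $x,y$ constrained in $\Delta$, add it. This happens at most $|\mathcal B||\Delta|$ times. Since $\Gamma$ is prime, it suffices to show that $F$ is equivalent to $\Gamma$.

Call a pair of nodes *open* if $\Gamma$ separates it and $F$ does not. If a basic relation $\alpha$ lies in $F[x,y]$ but not in $\Gamma[x,y]$, then $((x,\mathrm{id}),(y,\alpha))$ is open. So suppose that open pairs exist. Preorder them by reachability in $\mathcal D(\Gamma)$ in both components. An open pair reachable from a maximal one is again maximal.

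*Every maximal open pair $(\mu,\nu)$ is separated by $F\cup\{c\}$ for some $c\in\Gamma$.* Take a path $\mu=\mu_0,\dots,\mu_\ell$ in $\mathcal D(\Gamma)$ to a node clashing with $\nu$. Let $i<\ell$ be the last index for which $(\mu_i,\nu)$ is open. By maximality, $\mu$ and $\mu_i$ lie in one strong component, so $\mu$ reaches $\mu_i$ in $\mathcal D(F)$. Also $F$ separates $\mu_{i+1}$ and $\nu$. By Lemma 6, the constraint supplying $\mu_i\to\mu_{i+1}$ is the required $c$.

*Some maximal open pair lies on two variables constrained in $\Delta$.* For every open pair $(\mu,\nu)$ there is a path in $\mathcal D(\Delta)$ from $\nu$ to a node clashing with $\mu$. Choose a maximal open pair with a shortest such path. The path has at least one arc, since the pair is open. Let $\xi$ be its last node but one.

Then $\Delta$, and hence $\Gamma$, separates $\mu$ and $\xi$. So $\mu$ reaches in $\mathcal D(\Gamma)$ a node $\mu'$ clashing with $\xi$. The pair $(\mu',\nu)$ is separated by $\Delta$ through a shorter path, so it is not open. Thus $\nu$ reaches in $\mathcal D(F)$ a node $\nu'$ clashing with $\mu'$.

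Now $\Gamma$ separates $\mu$ and $\nu'$. The network $F$ does not, since it would then separate $\mu$ and $\nu$. So $(\mu,\nu')$ is a maximal open pair, and it lies on the two variables of the last arc of the path.

Together, the two claims contradict the stopping rule for $F$. ∎

## 5. Networks over a Language with an Edge Polymorphism

We now prove the upper bound for finite domains. Entailment is no longer described by paths, so a different argument is needed.

We move from the set of all assignments down to the solution set, and charge each selected constraint to a decrease of a potential of linear range. The difficult case is when no set of constraints lowers the potential in proportion to its size. We then have what we call a *stable system*.

Section 5.1 collects algebraic facts. Section 5.2 shows that a stable system is consistent, and Section 5.3 shows that its solutions keep the links of the surrounding relation. Section 5.4 derives an exchange lemma and the theorem.

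### 5.1 Forks, Ideals and Fibres

Fix a $k$-edge operation $e$ on $A$ and an integer $D\ge|A|$. An *algebra* is a finite member of the variety generated by $(A;e)$. Its congruence lattice is modular [4]. Since $e$ is idempotent, singletons and congruence classes are subalgebras.

Each variable $x$ has as its domain an algebra $A_x$ with at most $D$ elements. A *relation* is a subalgebra of a product of domains. It is *subdirect* if it projects onto each domain. We write $R_x$ and $R_Y$ for projections, and put $R[x\in B]=\{g\in R:g_x\in B\}$.

**Lemma 8.** *There are ternary terms $d_1,\dots,d_{k-1},p$ such that, with $q(x,y)=p(x,y,y)$,*
$$d_1(x,x,y)=x,\qquad d_j(x,y,y)=d_{j+1}(x,x,y),\qquad d_{k-1}(x,y,y)=q(x,y),$$
$$d_j(x,y,x)=x,\qquad p(x,x,y)=y,\qquad q(x,q(x,y))=q(x,y).$$

*Proof.* For $j\le k-2$ put $d_j(x,y,z)=e(x,\dots,x,y,z,\dots,z)$, with $y$ in position $k+2-j$. Put $d_{k-1}(x,y,z)=e(y,x,y,z,\dots,z)$ and $p(x,y,z)=e(y,x,z,\dots,z)$. These satisfy all the identities except possibly the last.

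If $(d_j,p)$ and $(d'_j,p')$ are two such systems, then so is
$$d'_j(x,q(x,y),q(x,z)),\qquad p'(x,q(x,y),p(x,y,z)),$$
and its binary term is $q'(x,q(x,y))$. So we may replace $q(x,\cdot)$ by its $|A|!$-th iterate, which is an idempotent map on $A$. ∎

Let $q^*(x,y)$ be the result of applying $q(\cdot,y)$ to $x$ exactly $D$ times.

Let $x\notin Y$. A *fork* of $R$ at $x$ over $Y$ is a pair $(g_x,h_x)$ with $g,h\in R$ and $g_Y=h_Y$. The forks form a reflexive symmetric subalgebra of $R_x^2$. Their transitive closure is a congruence $\theta^R_{x|Y}$ of $R_x$, and we call the values it relates *linked*. If $\eta_Y$ denotes the kernel of the projection onto $Y$, then $g_x$ and $h_x$ are linked iff $(g,h)\in\eta_x\vee\eta_Y$.

An *ideal* of an algebra $R$ is a nonempty subalgebra $B$ with $d_j(B,R,B)\subseteq B$ for all $j$. Congruence classes are ideals. So are nonempty preimages and nonempty intersections of ideals.

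**Lemma 9.** *Let $B$ be an ideal of $R$ and let $\alpha,\beta$ be congruences of $R$. If $g,h\in B$ and $(g,h)\in\alpha\vee\beta$, then $\alpha|_B\vee\beta|_B$ relates $g$ to $q(g,h)$ and to $q^*(g,h)$.*

*Proof.* The map $d_j(g,\cdot,h)$ sends a path of $\alpha$- and $\beta$-steps from $g$ to $h$ to such a path inside $B$, from $d_j(g,g,h)$ to $d_j(g,h,h)$. These paths join $g$ to $q(g,h)$. For $q^*$, repeat with $q(g,h)$ in place of $g$. ∎

A *fibre* of $A_x$ is a set $B=\{a:(u,a)\in T\}$, where $P$ is any algebra, $u\in P$, and $T$ is a subdirect subalgebra of $P\times A_x$. Fibres are ideals, because $d_j(u,u',u)=u$. Congruence classes, including singletons, are fibres. The image of a fibre under a subdirect binary relation is a fibre. Given $T$, we write $B^+$ for the class of values linked in $T$ to those of $B$.

**Lemma 10.** *If $B$ is a fibre, $a\in B^+$ and $b\in B$, then $q^*(a,b)\in B$.*

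*Proof.* Let $b=a_0,\dots,a_\ell=a$ be a path of forks. If $\ell\ge2$, then
$$q(a,b)=p(a_\ell,a_0,b),\ \ p(a_{\ell-1},a_1,b),\ \ p(a_{\ell-2},a_1,b),\ \dots,\ p(a_1,a_1,b)=b$$
is a path of $\ell-1$ forks. If $\ell\le1$, take $(u',a),(u',b),(u,b)\in T$. Applying $p$ gives $(u,q(a,b))\in T$, so $q(a,b)\in B$. We can start with $\ell<D$, so $D$ applications suffice. ∎

For congruences $\delta,\lambda$, say that $\delta$ is *Maltsev over* $\lambda$ if $q(a,b)\mathrel\lambda a$ whenever $a\mathrel\delta b$. In that case also $q^*(a,b)\mathrel\lambda a$. A *Maltsev class* is a class of a congruence over which the full congruence is Maltsev.

**Lemma 11.**

1. *If $\delta$ is Maltsev over $\lambda$, then so is $\delta\vee\lambda$.*
2. *If $(a,b)\in\theta^R_{w|x}$ for all $x\in Y$, then $(a,q(a,b))\in\theta^R_{w|Y}$.*

*Proof.* (1) If $a\mathrel\delta b\mathrel\lambda c$, then $a\mathrel\lambda p(a,b,c)\mathrel\delta c$. So the two congruences permute, and every pair $(a,c)$ in their join has this form. Then $q(a,c)\mathrel\lambda q(a,b)\mathrel\lambda a$.

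(2) Let $\eta,\beta,\gamma$ be congruences of $R$. Put $\delta=(\eta\vee\beta)\wedge\gamma$ and $\lambda=\eta\vee(\beta\wedge\gamma)$. Lemma 9, applied to the $\gamma$-classes, shows that $\delta$ is Maltsev over $\lambda$.

Suppose $(g,h)\in(\eta\vee\beta)\wedge(\eta\vee\gamma)$. Lemma 9, applied to the $(\eta\vee\beta)$-class of $g$, gives $(g,q(g,h))\in\eta\vee\delta$. By (1), $q(g,h)=q(g,q(g,h))$ is $\lambda$-related to $g$.

Taking projection kernels, we see that if $a,b$ are linked at $w$ over $Y_1$ and over $Y_2$, then $a,q(a,b)$ are linked over $Y_1\cup Y_2$. Apply this to the pair $a,q(a,b)$, adding one variable of $Y$ at a time, and use $q(a,q(a,b))=q(a,b)$. ∎

Nonempty relations $H\subseteq G$ are *matched* if $\theta^H_{x|Y}=\theta^G_{x|Y}$ for all $x$ and $Y$. In particular, they have the same unary projections.

**Lemma 12.** *Let $H\subseteq G$ be nonempty relations.*

1. *If, for some ordering of the variables, $\theta^H_{x_i|x_1,\dots,x_{i-1}}=\theta^G_{x_i|x_1,\dots,x_{i-1}}$ for all $i$, then $H$ and $G$ are matched.*
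2. *Suppose they are matched and $B$ is an ideal of $G_x$. If $H[x\in B]$ and $G[x\in B]$ have the same unary projections, then these two relations are matched.*
3. *Suppose they are matched and $B$ is a Maltsev class of $G_x$. Then $H[x\in B]$ and $G[x\in B]$ are matched, and each $G[x\in B]_y$ is a Maltsev class of $G_y$.*

*Proof.* (1) By modularity, the interval $[\eta_{Y\cup\{x\}},\eta_Y]$ is isomorphic to $[\eta_x,\eta_x\vee\eta_Y]$. Its length is therefore the height of $\theta^G_{x|Y}$ in the congruence lattice of $G_x$. Along any ordering, these heights sum to the length of the congruence lattice of $G$. The same holds for $H$.

The two sums agree for one ordering, so they agree for all. Since $H_x=G_x$ and $\theta^H_{x|Y}\subseteq\theta^G_{x|Y}$, the congruences agree term by term.

(2) Use (1) with an ordering that starts at $x$. Let $x\in Y$, and let $g,h\in H[x\in B]$ have $y$-values $a,b$ that are linked over $Y$ in $G[x\in B]$. They are linked in $H$. By Lemma 9, $a$ is linked to $q^*(a,b)$ in $H[x\in B]$. By Lemma 10, some tuple of $H$ agrees with $h$ on $Y$ and has $y$-value $q^*(a,b)$. This tuple lies in $H[x\in B]$, so $a$ and $b$ are linked there.

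(3) Let $B$ be a Maltsev class of the congruence $\kappa$, and let $y\ne x$. Let $L$ be the class of $\kappa\vee\theta^G_{x|y}$ containing $B$. Take $R\in\{H,G\}$. If $g,g',h\in R$, $g_y=g'_y$ and $h_x\mathrel\kappa g'_x$, then $p(g,g',h)$ has $y$-value $h_y$ and an $x$-value $\kappa$-related to $g_x$. Hence all $\kappa$-classes in $L$ occur with the same $y$-values, and $R[x\in B]_y=R[x\in L]_y$.

The last set is the same for $H$ and $G$, because $H_y=G_y$ and $L$ is a union of $\theta^G_{x|y}$-classes. So (2) applies. The set is also a class of the kernel of the homomorphism $G_y\to G_x/(\kappa\vee\theta^G_{x|y})$ induced by $G$, so it is a Maltsev class. ∎

### 5.2 A Stable System Is Consistent

A *system* $\mathcal N$ consists of a relation $Z$ on all its variables, called the *hull*, and finitely many constraints. A constraint $c$ is a pair of relations $H_c\subseteq G_c$ on some of the variables. A *solution* is a tuple of $Z$ that satisfies every $H_c$.

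From now on a *node* is a pair $(x,B)$ with $B\subseteq A_x$. Let $R$ be $Z$ or some $H_c$, and let $x,y$ be variables of $R$, possibly equal. There is an *$R$-arc* $(x,B)\to(y,B')$ if $g_x\in B$ implies $g_y\in B'$ for all $g\in R$. The arc is *reversible* if the converse implication also holds in $R$.

**Definition 13.** A system with nonempty domains is *stable* if:

- (S1) $Z$ is subdirect, and each $G_c$ contains the projection of $Z$ onto the variables of $c$;
- (S2) $H_c$ and $G_c$ are matched for each $c$;
- (S3) $\theta^{G_c}_{y|x}$ is Maltsev over $\theta^Z_{y|x}$ for all distinct variables $x,y$ of each $c$;
- (S4) every arc lying on a directed cycle is reversible.

By (S1) and (S2), all $H_c$ and $G_c$ are subdirect. We use two further observations.

First, the equivalence expressed by a reversible $H_c$-arc $(x,B)\to(y,B')$ also holds in $G_c$, and hence in $Z$. For $x\neq y$, this is because $B$ is a union of classes of $\theta^{H_c}_{x|y}=\theta^{G_c}_{x|y}$, and every tuple of $G_c$ agrees at $y$ with a tuple of $H_c$. For $x=y$ it is trivial. Thus nodes on a common cycle are *$Z$-equivalent*: they select the same tuples of $Z$.

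Second, (S4) can be stated in terms of walks. A *walk* is a sequence of steps, each leading from one variable to another through $Z$ or some $H_c$. Its relation is the composition of the corresponding binary projections. Given subdirectness, (S4) holds iff reachability is symmetric in the relation $\rho$ of every closed walk.

Indeed, a set closed under $\rho$ gives a cycle of arcs by taking successive images. If these arcs are reversible, no edge of $\rho$ enters the set. Conversely, a tuple showing that an arc on a cycle is not reversible extends, backwards and forwards around the cycle, to an edge of $\rho$ entering a closed set.

For a fibre $B$ of $A_x$, the *restriction* $\mathcal N[x\in B]$ has hull $Z'=Z[x\in B]$ and domains $A'_y=Z'_y$. Its relations $H'_c,G'_c$ are those of $\mathcal N$ cut down to these domains. Its solutions are the solutions of $\mathcal N$ that lie in $Z'$.

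**Lemma 14.** *Let $\mathcal N$ be stable and $B$ a fibre of $A_x$. If every pair $H'_c,G'_c$ is matched, then $\mathcal N[x\in B]$ is stable. This is always the case when $B$ is a Maltsev class.*

*Proof.* Conditions (S1) and (S2) are clear. The new domains are fibres, so $Z'$ is an ideal of $Z$ and $H'_c$ is an ideal of $H_c$.

For (S3), let $a,b$ be linked in $G'_c$ at one variable over another. Then $a$ and $q(a,b)$ are linked in $Z$. By Lemma 9, $a$ is linked in $Z'$ to $q(a,q(a,b))=q(a,b)$.

For (S4), let $\rho$ and $\rho'$ be the relations of a closed walk before and after restriction, and let $(a,b)\in\rho'$. Since $\rho'$ is subdirect, $a$ is reachable from a vertex $a_0$ on a $\rho'$-cycle, and $b$ reaches a $\rho'$-cycle. For a suitable $\ell$ and a suitable $b_0$ on the latter cycle, $\sigma'=(\rho')^\ell$ contains $(b_0,b_0)$, $(a_0,b_0)$ and $(a_0,a_0)$.

By stability of $\mathcal N$, there is a $\rho^\ell$-path from $b_0$ to $a_0$. The map $d_j(b_0,\cdot,a_0)$ sends its edges to $\sigma'$-edges: apply $d_j$ to the tuples witnessing the two loops and the edge, and use the ideal property. So $b_0$ reaches $q(b_0,a_0)$ in $\sigma'$. Applying $p$ to the three pairs above gives the $\sigma'$-edge $(q(b_0,a_0),a_0)$. Hence $b$ reaches $a$ in $\rho'$.

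Finally, if $B$ is a Maltsev class, then so is each $A'_y$, by Lemma 12(3) for $Z$. Restrict the variables of $c$ one at a time. The current $G_c$ always contains the projection of $Z'$, so $A'_y$ meets its current projection at $y$ in a Maltsev class. By Lemma 12(3), the pair stays matched. ∎

Call a node $(x,B)$ *proper* if $B$ is a fibre other than $A_x$. A proper node is *terminal* if every proper node it reaches can reach it back. Every proper node reaches a terminal one. Inclusions are arcs, so by (S4) the set of a terminal node is maximal among the fibres other than $A_x$.

**Lemma 15.** *If $\mathcal N$ is stable and $(x,B)$ is terminal, then $\mathcal N[x\in B]$ is stable.*

*Proof.* Call $y$ *reduced* if $A'_y\ne A_y$. Then $(y,A'_y)$ is terminal and $Z$-equivalent to $(x,B)$. We check the hypothesis of Lemma 14 for a constraint $c$ with a reduced variable. We may take that variable to be $x$.

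Let $y$ be a variable of $c$. If the image $H_c[x\in B]_y$ is not $A_y$, then the arc to it lies on a cycle and is reversible. The image then equals both $G_c[x\in B]_y$ and $A'_y$. So $H_c[x\in B]$ and $G_c[x\in B]$ have the same unary projections, and they are matched by Lemma 12(2).

It remains to restrict the reduced variables $y$ with $H_c[x\in B]_y=A_y$. As in Lemma 14, it suffices to show that $B'=A'_y$ is a Maltsev class of $A_y$.

Put $\theta=\theta^{G_c}_{y|x}$ and $\lambda=\theta^Z_{y|x}$. The set $B'$ is a union of $\lambda$-classes. Its image at $x$ under $H_c$ is all of $A_x$. Otherwise the arc to that image would be reversible, the image would be $B$, and we would have $H_c[x\in B]_y=B'$. Hence $B'$ meets every $\theta$-class.

Suppose $(B')^+=A_y$. For any $a\in A_y$, choose $b\in B'$ with $a\mathrel\theta b$. Then $q^*(a,b)\in B'$ by Lemma 10, and $q^*(a,b)\mathrel\lambda a$ by (S3). So $B'=A_y$, a contradiction.

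By maximality, $B'=(B')^+$. So $B'$ is a class of a congruence $\kappa$, and hence also of $\kappa\vee\lambda$. Now $\theta$ is Maltsev over $\kappa\vee\lambda$, and their join is full. By Lemma 11(1), $B'$ is a Maltsev class. ∎

**Corollary 16.** *Every stable system has a solution.*

*Proof.* While some domain has two or more elements there is a proper node, and we restrict to a terminal one. When all domains are singletons, subdirectness gives a solution. ∎

### 5.3 Correspondence Between Links in the Hull and in the Solution Set

In this subsection $\mathcal N$ is stable, with hull $Z$ and solution set $S$. We show that values of solutions that are linked in $Z$ are also linked in $S$. We need three lemmas.

**Lemma 17.** *Let $C\ne A_w$ be a congruence class of $A_w$. There is a terminal node $(y,B)$ such that $q^*(g,s)\in Z[y\in B]$ for all $g\in Z[w\in C]$ and $s\in S[w\in C]$. In particular, $S[w\in C]\subseteq Z[y\in B]$.*

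*Proof.* Let $C$ be a class of $\kappa$. Take a terminal node $(y,B)$ reached from $(w,C)$ along a walk $\pi$. The relation of $\pi$ induces a subdirect $T\subseteq(A_w/\kappa)\times A_y$. The image $F$ of $C$ along $\pi$ is a fibre of $T$, and $F\subseteq B$.

Let $L\supseteq C$ be the union of the $\kappa$-classes related by $T$ to an element of $F^+$. The walk $\pi$ maps $L$ into $F^+$, and its reverse maps $F^+$ into $L$. So $(w,L)$ and $(y,F^+)$ are $Z$-equivalent, which gives $g_y\in F^+$. Since $s$ is a solution, $s_y\in F$. Now apply Lemma 10. The last claim is the case $g=s$. ∎

**Lemma 18.** *Let $\theta,\lambda$ be congruences of $A_w$, with $\theta$ Maltsev over $\lambda$. If the $\theta$-class of $a$ meets $S_w$, then so does its $\lambda$-class.*

*Proof.* We use induction on $\sum_x|A_x|$. Let $C$ be the $\theta$-class of $a$, and take $s\in S$ with $s_w\in C$. If $C=A_w$, then the $\lambda$-class of $a$ is a Maltsev class, and Lemma 14 and Corollary 16 apply.

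Otherwise restrict to the node given by Lemma 17. The restriction is stable and still has the solution $s$. Its domain at $w$ contains $q^*(a,s_w)$, which lies in $C$ and is $\lambda$-related to $a$. Apply the induction hypothesis to this value and the restricted congruences. ∎

A *covering* of $\mathcal N$ is obtained by taking finitely many copies of $\mathcal N$, deleting any constraints we wish, and identifying some copies of the same variable. Its hull $Z^*$ consists of the tuples that belong to $Z$ on every copy. Repeating a tuple of $Z$ on all copies gives a *diagonal* tuple of $Z^*$.

**Lemma 19.** *Every covering of a stable system is stable.*

*Proof.* The diagonal tuples show that $Z^*$ projects onto $Z$ on each copy. This gives (S1)–(S3). They also show that a cycle of arcs in the covering projects to a closed sequence of arcs in $\mathcal N$. So its $H_c$-arcs are reversible, and hence hold in $Z^*$. All implications around the cycle now hold in $Z^*$, so its $Z^*$-arcs are reversible too. ∎

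**Proposition 20.** *Let $w\notin Y$ and $s,s'\in S$. If $(s_w,s'_w)\in\theta^Z_{w|Y}$, then $(s_w,s'_w)\in\theta^S_{w|Y}$.*

*Proof.* We use induction on $\sum_x|A_x|$. All links in this proof are at $w$ over $Y$. Assume $s_w\ne s'_w$, and let $C$ be their class under $\theta^Z_{w|Y}$.

*Case 1: $C\ne A_w$.* Let $Z'=Z[y\in B]$ be given by Lemma 17, so that $s,s'\in Z'$. By Lemma 9, $s_w$ is linked in $Z'$ to $q^*(s,s')_w$. A path of $\eta_w$- and $\eta_Y$-steps from $s$ to $s'$ in $Z$ stays in $Z[w\in C]$. The map $q^*(\cdot,s')$ sends it to a path in $Z'$ from $q^*(s,s')$ to $s'$. So $s_w$ and $s'_w$ are linked in $Z'$, and the induction hypothesis for $\mathcal N[y\in B]$ applies.

*Case 2: $C=A_w$.* Lemma 17, applied to $\{s_w\}$ and to $\{s'_w\}$, gives terminal nodes $(x,B)$ and $(x',B')$ with $s_x\in B$ and $s'_{x'}\in B'$. Let $E$ be the class of values linked to $s_w$ in $Z[x\in B]$. By Lemma 9, $E$ is a Maltsev class of $Z[x\in B]_w$. Define $E'$ in the same way from $s'$ and $(x',B')$.

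By induction, every solution in $Z[x\in B][w\in E]$ has its $w$-value linked to $s_w$ in $S$. The same holds on the side of $s'$. It remains to join the two sides.

Form a covering from $4D$ full copies of $\mathcal N$. Copies $2i-1$ and $2i$ share $Y$, and copies $2i$ and $2i+1$ share $w$. The two halves of this chain share only one variable, the middle copy of $w$.

Any two values of $A_w$ are joined by at most $D-1$ forks of $Z$. So any tuple of $Z$ on the first copy extends to the hull of the left half with any prescribed middle value. Consequently, restricting the first copy to a nonempty subset of $Z$ does not change the projection of the hull onto the right half. The symmetric statement holds for the last copy.

Restrict the first copy by $x\in B$. The new hull contains the diagonal tuples from $Z[x\in B]$. So the new domain of each copy of a variable $y$ is a fibre containing $Z[x\in B]_y$. By maximality, it is either that set or $A_y$. Within one copy the reduced variables change together, because their nodes are $Z$-equivalent. Thus each copy has the domains of $\mathcal N$ or those of $\mathcal N[x\in B]$. By Lemmas 19, 15 and 14, the restricted covering is stable.

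Next restrict the last copy by $x'\in B'$. The same argument applies to the right half. Finally restrict the first and last copies of $w$ to the Maltsev classes $E$ and $E'$. By Lemma 14 the result is stable, so it has a solution.

This solution is a sequence of elements of $S$ that agree alternately on $Y$ and on $w$. It starts in $Z[x\in B][w\in E]$ and ends in $Z[x'\in B'][w\in E']$, as required. ∎

### 5.4 Counting the Constraints of a Prime Network

Fix an ordering $x_1,\dots,x_N$ of the variables. An *event* of a relation $G$ is a subset of the form $G[x\in B]$, where $B$ is any subset of $A_x$. Define
$$\Phi(G)=\#\{\text{distinct events of }G\}+\sum_{i=1}^N\bigl|\theta^G_{x_i|x_1,\dots,x_{i-1}}\bigr|,$$
where $|\theta|$ counts pairs. Then $\Phi(G)\le M_0N$, with $M_0=2^D+D^2$. Passing to a subrelation increases no term of $\Phi$. It lowers $\Phi$ by at least one for each variable whose projection shrinks.

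Let $G$ be nonempty and let $\mathcal H$ be a family of relations on its variables. Write $\mathcal N(G,\mathcal H)$ for the system with domains $G_x$, hull $G$, and a constraint $(G\cap H,G)$ for each $H\in\mathcal H$.

**Lemma 21.**

1. *If $\mathcal N(G,\mathcal H)$ is not stable, there is a nonempty $\mathcal F\subseteq\mathcal H$ with $|\mathcal F|\le2\bigl(\Phi(G)-\Phi(G\cap\bigcap\mathcal F)\bigr)$.*
2. *If $\bigcap\mathcal H=\varnothing$, then some subfamily with at most $2M_0N$ members has empty intersection.*

*Proof.* (1) If some $G\cap H$ is not matched with $G$, take $\mathcal F=\{H\}$ and use Lemma 12(1). Otherwise (S1)–(S3) hold, so some arc on a cycle is not reversible. Its ends define different events of $G$.

Identify nodes that define the same event. The resulting digraph has a simple cycle through $\ell\ge2$ events. Imposing the at most $\ell$ members of $\mathcal H$ that supply its arcs makes these events equal. This lowers $\Phi$ by at least $\ell-1\ge\ell/2$.

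(2) Start from the full product and apply (1) repeatedly. By Corollary 16, the process can stop only at the empty relation. ∎

The next lemma handles the stable case. It says that the restriction of one variable to its feasible values can be exchanged for a proportionate number of members of $\mathcal H$. Put $M_1=2M_0D\,k^{D^D}$.

**Lemma 22.** *Let $\mathcal N(G,\mathcal H)$ be stable with solution set $S$, and suppose $S_w\ne G_w$. Put $G'=G[w\in S_w]$ and $X=\{x:G'_x\ne G_x\}$. If $\mathcal H'\subseteq\mathcal H$ satisfies $G'\cap\bigcap\mathcal H'=S$, then there is $\mathcal F\subseteq\mathcal H$ with*
$$|\mathcal F|\le M_1|X|\qquad\text{and}\qquad G\cap\bigcap\mathcal H'\cap\bigcap\mathcal F=S .$$

*Proof.* Call a value at $w$, or a tuple with that value, *good* if the value lies in $S_w$, and *bad* otherwise. For $Q\subseteq\mathcal H$ put $K_Q=G\cap\bigcap\mathcal H'\cap\bigcap Q$. The good tuples of each $K_Q$ are exactly the elements of $S$. Suppose the lemma fails. Then $K_Q$ has a bad tuple whenever $|Q|\le M_1|X|$.

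Note that $w\in X$. Partition the variables $x\notin X$ into sets $V_1,\dots,V_t$ according to the congruence $\theta^G_{w|x}$. Then $t\le D^D$. For $x\notin X$ we have $G'_x=G_x$, so every class of $\theta^G_{w|x}$ contains a good value. By Lemmas 11(2) and 18,
$$\text{every class of }\theta^G_{w|V_j}\text{ contains a good value.}\tag{1}$$

Put $Y_j=X\cup V_1\cup\dots\cup V_j$. We prove the following for $j=0,\dots,t$.

> $(P_j)$ Some bad tuple on $Y_j$ extends to a tuple of $K_Q$ for every $Q$ with $|Q|\le k^{t-j}$.

The statement $(P_t)$ gives a bad tuple in $S$, which is a contradiction.

For $(P_0)$, fix a bad value $a$ and consider the projections onto $X$ of the relations $K_Q[w\in\{a\}]$ with $|Q|\le k^t$. If they have no common tuple, Lemma 21(2) selects at most $2M_0|X|$ of them with no common tuple. Suppose this happened for every bad $a$. The union of all selected sets $Q$ would have size at most $M_1|X|$ and would exclude every bad value, contrary to our assumption.

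Now assume $(P_{j-1})$. Let $\mathcal Q$ be the collection of sets $Q$ with $|Q|\le k^{t-j}$, and let $F_Q$ be the projection of $K_Q$ onto $Y_j$. We prove the following for all $i\ge k$.

> $(R_i)$ There is a bad tuple $v$ on $Y_{j-1}$ such that each nonempty $\mathcal T\subseteq\mathcal Q$ with $|\mathcal T|\le i$ has a tuple $z_{\mathcal T}$ on $V_j$ with $(v,z_{\mathcal T})\in F_Q$ for all $Q\in\mathcal T$.

The statement $(R_k)$ follows from $(P_{j-1})$ applied to $\bigcup\mathcal T$. For $i\ge|\mathcal Q|$, $(R_i)$ gives $(P_j)$.

Assume $(R_i)$. Build a covering with one copy for each pair $(\mathcal T,Q)$ such that $Q\in\mathcal T$ and $|\mathcal T|\le i$. In that copy keep the constraints from $\mathcal H'\cup Q$. All copies share $Y_{j-1}$, and copies with the same $\mathcal T$ share $V_j$. Let $Y$ consist of all copies of the variables in $V_j$.

By $(R_i)$, this covering has a bad solution. By (1) and the diagonal tuples, its $w$-value is linked over $Y$, in the hull, to the $w$-value of a good diagonal solution. By Lemma 19 and Proposition 20, the two values are linked in the solution set of the covering. So some bad solution and some good solution agree on $Y$.

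Every copy in the good solution belongs to $S$. We thus obtain a new bad tuple $v$ on $Y_{j-1}$, a good tuple $v^+$ on $Y_{j-1}$, and new tuples $z_{\mathcal T}$, such that
$$(v,z_{\mathcal T})\in F_Q\ \text{ for all }Q\in\mathcal T,\qquad (v^+,z_{\mathcal T})\in F_Q\ \text{ for all }Q\in\mathcal Q.\tag{2}$$

Let $|\mathcal T|=i+1$. Choose distinct $Q_1,\dots,Q_{k+1}\in\mathcal T$, and put $z_h=z_{\mathcal T\setminus\{Q_h\}}$ and $z=e(z_1,\dots,z_{k+1})$. We show that $(v,z)\in F_Q$ for each $Q\in\mathcal T$.

If $Q$ is none of the $Q_h$, apply $e$ to the tuples $(v,z_h)$. If $Q=Q_h$, choose an edge identity with $y$ in position $h$. Pair each $z_{h'}$ with $v^+$ if that identity has $y$ in position $h'$, and with $v$ otherwise. By (2), all these pairs lie in $F_Q$, and $e$ maps them to $(v,z)$. This proves $(R_{i+1})$. ∎

We can now prove the main result.

**Theorem 23.** *Let $\mathcal L$ be a finite language on a finite set $A$ with a $k$-edge polymorphism, and let $r\ge1$. There is a constant $M=M(|A|,k,r)$ with the following property. If $\Gamma$ and $\Delta$ are equivalent consistent networks over $\langle\mathcal L\rangle$, $\Gamma$ is prime, and the constraints of $\Delta$ have arity at most $r$, then $|\Gamma|\le M|\Delta|$.*

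*Proof.* Put $D=|A|^r$. For each constraint of $\Delta$ add a variable that records the tuple of values on its scope. Let $U$ be the relation consisting of all assignments to the original variables, extended in this way. Let $S\subseteq U$ correspond to the solutions. Regard the constraints of $\Gamma$ as a family $\mathcal H$ of subrelations of $U$, so that $U\cap\bigcap\mathcal H=S$.

We show by induction on $|G|$ that every relation $G$ with $S\subseteq G\subseteq U$ has a subfamily $\mathcal F\subseteq\mathcal H$ with
$$G\cap\bigcap\mathcal F=S\qquad\text{and}\qquad|\mathcal F|\le M_1\bigl(\Phi(G)-\Phi(S)\bigr).$$
This is clear if $G=S$. If $\mathcal N(G,\mathcal H)$ is not stable, apply Lemma 21(1) and then the induction hypothesis.

Suppose it is stable and $G\ne S$. A tuple of $G\setminus S$ violates some constraint of $\Delta$, so the added variable $w$ of that constraint has $S_w\ne G_w$. The induction hypothesis for $G'=G[w\in S_w]$ gives a family $\mathcal H'$. Lemma 22 completes it with at most $M_1|X|\le M_1(\Phi(G)-\Phi(G'))$ further members. This finishes the induction.

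Take $G=U$. Since $\Gamma$ is prime, $|\Gamma|\le M_1(\Phi(U)-\Phi(S))$.

An original variable not occurring in $\Delta$ is a free direct factor of both $U$ and $S$. As $S\neq\varnothing$, it contributes the same amount to both potentials, namely $|A|^2$ pairs and $2^{|A|}-2$ events of its own. There are at most $(r+1)|\Delta|$ other variables. Hence $M=M_0M_1(r+1)$ suffices. ∎

**Corollary 24.** *Fix a finite language with an edge polymorphism, or a distributive subalgebra as in Section 2.1. For a consistent network over it, deleting redundant constraints one at a time takes polynomial time. In any order, the result is within a constant factor of the smallest equivalent network over that language or subalgebra.*

*Proof.* Consistency is tractable for relations preserved by an edge operation [15], and these include the singletons. So redundancy can be tested by trying each tuple that the constraint forbids. For a distributive subalgebra, use path-consistency. The size bounds are Theorems 23 and 7. ∎

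## 6. Networks over a Language without an Edge Polymorphism

We show that the behaviour of Example 4 occurs whenever there is no edge polymorphism. We use two published results.

- Barto [2]: if the algebra of polymorphisms of a finite language generates a congruence modular variety, then the language has an edge polymorphism.
- Day [9]: in the free algebra of a variety on generators $a,b,c,d$, put
$$\alpha=\mathrm{Cg}\{(a,c),(b,d)\},\quad\beta=\mathrm{Cg}\{(a,b),(c,d)\},\quad\gamma=\mathrm{Cg}\{(c,d)\}\vee(\alpha\wedge\beta),$$
where $\mathrm{Cg}$ denotes the generated congruence. The variety is congruence modular iff $(a,b)\in\gamma$.

**Theorem 25.** *Let $\mathcal L$ be a finite language on a finite set $A$ that contains the singleton relations and has no edge polymorphism. There is a finite $\mathcal L'\subseteq\langle\mathcal L\rangle$ such that, for every $n\ge1$, some consistent network over $\mathcal L'$ on $O(n)$ variables has a prime subnetwork of size at least $n^2$ and another of size at most $2n+1$.*

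*Proof.* The algebra of polymorphisms is idempotent, and its variety is not congruence modular. Let $F$ be its free algebra on $a,b,c,d$, with $\alpha,\beta,\gamma$ as above. Then $\alpha\wedge\beta\le\gamma\le\beta$ and $(a,b)\notin\gamma$. Define
$$R(u,v,v')\iff\exists g,g'\in F:\quad g\mathrel\beta u,\quad g\mathrel\gamma g',\quad g\mathrel\alpha v,\quad g'\mathrel\alpha v'.$$

For fixed $u$ this relation is symmetric, because $\gamma\le\beta$. It is transitive, because two witnesses for the same middle value are related by $\alpha\wedge\beta$. Directly from the definition, $R(a,a,a)$, $R(a,b,b)$ and $R(c,a,b)$ hold. But $R(a,a,b)$ fails, since its witnesses would be $(\alpha\wedge\beta)$-related to $a$ and $b$, giving $a\mathrel\gamma b$.

Let $E$ be the subalgebra generated by $a$ and $b$, and let $B=\{u:R(u,a,b)\}$. For $u\in B$, the relation $R(u,\cdot,\cdot)$ contains $\{a,b\}^2$. By idempotence it is a subalgebra and contains $E^2$.

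Take variables $u_1,\dots,u_n,v_0,\dots,v_n$ over $F$, and three groups of constraints:

1. $v_0=a$, $v_n=b$, and $v_j\in E$ for $0<j<n$;
2. $R(u_i,v_{j-1},v_j)$ for $1\le i,j\le n$;
3. $u_i\in B$ for $1\le i\le n$.

Given group 1, groups 2 and 3 are equivalent. One direction is transitivity, and the other is the inclusion of $E^2$ just proved. The network is consistent, since $c\in B$. Groups 1 and 3 therefore contain a prime subnetwork of size at most $2n+1$.

Within groups 1 and 2, no constraint of group 2 is redundant. To violate only $R(u_i,v_{j-1},v_j)$, set $u_i=a$ and all other $u_{i'}=c$, and set $v_0=\dots=v_{j-1}=a$ and $v_j=\dots=v_n=b$. So these two groups contain a prime subnetwork of size at least $n^2$.

Finally, $F$ is a subalgebra of $A^{m}$ with $m=|A|^4$. Replace each variable by $m$ variables over $A$. The relations $R$, $E$, $B$, $\{a\}$ and $\{b\}$ become five relations preserved by all polymorphisms, so they belong to $\langle\mathcal L\rangle$. ∎

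## 7. Related Works

The closest work is that of Li et al. [21], which supplies the question, the distributive subalgebras and the description of entailment by paths. Long and Li [23] extended the theory of these subalgebras to other calculi. Sioutis, Li and Condotta [24] computed prime subnetworks of large sparse RCC8 networks, and Lee et al. [20] studied redundancy in simple temporal networks.

Several special cases of Theorem 23 are familiar. For linear equations it follows from the exchange property of bases. For implications it follows from the structure of transitive reductions [1] and the fact that a minimally strong digraph on $n$ vertices has at most $2(n-1)$ arcs. Liberatore [22] analysed the irredundant equivalent subsets of 2-CNF formulas. Hemaspaandra and Schnoor [14] studied the complexity of exact minimisation for Boolean languages.

The *non-redundancy* of a language [5] is the largest size of a prime network on $n$ variables. It is linear for languages with a Maltsev polymorphism [5, 19], which essentially gives that case of Theorem 23. Further bounds appear in [7], and Lagerkvist, Groven and Eriksson [18] study the parameter for IA and RCC relations. It is quadratic already for implications, so it cannot show that a prime network is small whenever a small equivalent network exists. To our knowledge, the languages with that guarantee had not been characterised.

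Our proofs use several known ideas. Forks as a measure of progress come from Bulatov and Dalmau [8] and Berman et al. [4]. The terms of Lemma 8 are directed Gumm terms [13, 16], and Lemmas 9 and 11 are variants of standard arguments with such terms. Condition (S4) and restriction to a terminal component adapt the weak consistency methods of Barto and Kozik [3] and Kozik [17]. Those methods concern languages of bounded width, and we add the hull in order to cover linear equations as well. The relation $R$ in Section 6 is a form of the pentagon construction used by Bova, Chen and Valeriote [6].

## 8. Conclusion

For finite languages with the singleton relations, closed under conjunction and projection, consistent prime networks of bounded arity are optimal up to a constant factor exactly when there is an edge polymorphism. Otherwise the loss can be linear in the number of variables. The constant-factor guarantee also holds over distributive subalgebras of IA and RA, where uniqueness fails.

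Three questions remain open. The constant in Theorem 23 is very large, and we have not tried to find the best one. Theorem 25 uses relations definable from the language, so it does not classify languages that are not closed under such definitions. For qualitative calculi we have proved that distributivity is sufficient, and we do not know the exact boundary.
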